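# The worst-case trade-off between reconstruction loss and feature alignment

Claude

*Autonomous unpublished manuscript*

## Abstract

Many methods for domain generalization (DG) train one encoder both to align several domains and to permit reconstruction of the input. Nguyen, Lyu, Ishwar, Scheutz and Aeron showed that the best achievable alignment is a non-increasing convex function of the reconstruction loss. We determine how severe this trade-off can be. Consider $S$ domains with $m$ classes and centered unit-norm inputs in $\mathbb R^d$. Suppose that the domains already share their label probabilities and class means, and let $N=(S-1)m$. If the joint distributions of label and feature must agree within total variation $\epsilon$, then the fraction of the input variance that the best encoder retains is, in the worst case,

$$
\Theta\!\left(\epsilon+\frac{1}{d\,\min\{d,\ \log(1+N/d),\ \log(e/\epsilon)\}}\right),
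$$

uniformly in all parameters. For exact alignment, the hard domains can be arbitrarily close to one another. The matching guarantee comes from a bound for domains with arbitrary supports and means. Its proof uses a sparsification argument that preserves every alignment constraint exactly.

## 1 Introduction

Domain generalization (DG) asks for a predictor that works on domains absent from its training data. A standard strategy is to learn features that have the same distribution in every domain. Such features may discard much of the input [2], so several methods also require that the input be approximately recoverable from them [1, 3].

Nguyen *et al.* [1] describe the conflict between these requirements by the *reconstruction-alignment function* $T(\gamma)$. This is the least discrepancy between the joint distributions of label and feature that is compatible with reconstruction loss $\gamma$. They prove that $T$ is non-increasing and convex. These properties leave its size open. In particular, they do not say how much reconstruction loss must be accepted before $T$ reaches zero.

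In this paper, we prove a quantitative lower bound on $T$ and show that it is optimal up to constants. We remove the two familiar obstacles to alignment, namely different label probabilities and different class means. The cost that remains comes from matching entire distributions with an encoder that sees neither the domain nor the label.

We make three contributions:

1. We determine the order of the worst-case retained variance for every dimension, number of domains, number of classes and tolerance. This locates the zero of the worst-case $T$ and describes the curve before that zero **[Proposition 1, Corollary 1]**.
2. For arbitrary domains with equal label probabilities, we give an exactly aligning encoder with a reconstruction guarantee. The guarantee loses a factor at most linear in the number of constraints, whatever the dimension **[Proposition 2]**.
3. We compute $T$ exactly for two domains that differ only by label noise. However small the noise, aligning them costs a fraction $1-1/m$ of the variance **[Example A.1]**.

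Section 2 reviews earlier work. Sections 3 and 4 set up the problem, and Section 5 states the results. Section 6 discusses their use and their limits, and Section 7 concludes. Examples and proofs are in the appendices.

## 2 Related work

Lower bounds on the cost of invariance fall into two main groups. The first uses low-order statistics. Zhao *et al.* [4] use a shift in the label distribution, while the regression bounds in [5] and the linear erasure method in [6] use covariance with the domain variable. These obstacles vanish for the families in Proposition 1.

The second group uses optimal transport. If the encoder knows the domain, the cost of exact alignment is a Wasserstein barycenter cost [7, 8]. Lyu *et al.* [3] use barycenters in DG, and Divol and Gaucher [9] treat scalar regression with two unobserved groups. Example A.3 shows that knowing the domain always allows a fraction of order $1/d$ of the variance to be retained under marginal alignment. Our bound reaches $1/d^2$, so it cannot be obtained from the barycenter cost.

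Exact alignment is also a form of *perfect privacy*. Calmon *et al.* [10] characterize when nontrivial disclosure is possible. Rassouli and Gündüz [11] reduce the finite-alphabet problem to a linear program over a polytope of posteriors, and we use this reduction. Wang *et al.* [12] give spectral upper bounds on utility and note that positivity of the channel can prevent their attainment. In our setting, the standard binary perturbation $(1\pm\langle w,x\rangle)/2$ guarantees retained variance $1/d^2$. We are not aware of an earlier guarantee of order $1/N$ for overlapping domains, or of the intermediate rate $1/(d\log(1+N/d))$.

Our tools come from convex geometry. We use Lewis's position [13] and the partition theorem of Marcus, Spielman and Srivastava [14]. We also use partial coloring [15], with a barrier argument in the spirit of [16]. Sparsification by repeated partial coloring is due to Reis and Rothvoss [17], and Lau *et al.* [18] combine it with exact linear constraints. The closest result to our Lemma 3 is the linear-size $\ell_1$ sparsifier of [19]. Applied directly, it would use order $N+d$ points and give approximate identities, whereas we need order $N$ points and exact identities. Lemma 4 is a known estimate of Carl–Pajor and Gluskin type [20, 21].

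## 3 Problem formulation

### 3.1 Notations

There are $S\ge2$ domains. Domain $i$ is a distribution $p^{(i)}$ of an input $X\in\mathbb R^d$ with finite second moment and a label $Y\in\{1,\dots,m\}$. The case $m=1$ corresponds to aligning only the feature marginals. Throughout,

$$N=(S-1)m.$$

Let $\mu$ be the average of the $S$ input distributions. Expectations are under $\mu$ unless stated otherwise.

An *encoder* $f$ is a Markov kernel from $\mathbb R^d$ to any standard Borel space. Its output $Z$ depends on the domain and the label only through $X$. A *decoder* $\theta$ maps $Z$ to $\mathbb R^d$.

Vector norms are Euclidean, logarithms are natural, and total variation $\mathrm{TV}$ takes values in $[0,1]$. The letters $c$ and $C$ denote positive absolute constants that may change between occurrences.

### 3.2 Problem formulation

Following [1], define the domain discrepancy and the reconstruction loss by

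$$
K(f)=\max_{i,j}\mathrm{TV}\big(p^{(i)}(Y,Z),\,p^{(j)}(Y,Z)\big),\qquad
R(f,\theta)=\mathbb E\|X-\theta(Z)\|^2 .
$$

We study

$$
T(\gamma)=\inf\{K(f): R(f,\theta)\le\gamma\text{ for some }\theta\}.
$$

The decoder is fixed in [1]. We optimize it, so our lower bounds also hold for every fixed decoder. The condition $K(f)=0$ is unchanged if total variation is replaced by any divergence that vanishes exactly on equal distributions.

## 4 Preliminary

### 4.1 Measure of reconstruction quality

**Definition 1 [Retained variance].** The variance retained by $f$ is

$$
V(f)=\mathbb E\big\|\mathbb E[X\mid Z]-\mathbb EX\big\|^2
=\mathbb E\|X-\mathbb EX\|^2-\min_\theta R(f,\theta).
$$

### 4.2 Alignment constraints

Exact alignment is impossible unless all domains have the same label probabilities, so we assume this from now on. For $2\le i\le S$ and $1\le y\le m$, let $h_{i,y}$ be the density of the signed measure $p^{(i)}(\cdot,y)-p^{(1)}(\cdot,y)$ with respect to $\mu$. These $N$ functions are bounded and have mean zero. Put $\phi=(1,(h_{i,y})_{i,y})\in\mathbb R^{N+1}$.

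The probabilities of $\{Y=y,Z\in B\}$ in domains $i$ and $1$ differ by $\mathbb E[h_{i,y}(X)\mathbf 1_{Z\in B}]$. Hence

$$
K(f)=0\iff \mathbb E[\phi(X)\mid Z]=(1,0,\dots,0)\quad\text{a.s.}\tag{1}
$$

**Definition 2 [Residual].** For $q\in\{1,2\}$, let

$$
\Delta_q=\min_{A\in\mathbb R^{d\times(N+1)}}\big(\mathbb E\|X-A\phi(X)\|^q\big)^{1/q}.
$$

Thus $\Delta_q$ measures the part of the input that the constraints do not explain linearly.

**Definition 3 [Normalized family].** A family of domains is *normalized* if:

1. $\|X\|=1$ almost surely and $X$ has mean zero in every domain, and
2. for each $y$, the probability of $Y=y$ and the mean of $X\mathbf 1_{Y=y}$ are the same in every domain.

For a normalized family, $\min_\theta R(f,\theta)=1-V(f)$ and $\mathbb E[X\phi^\top]=0$. It follows that $\mathbb E\|X-A\phi\|\ge\mathbb E\langle X,X-A\phi\rangle=1$ for every $A$, and so

$$\Delta_1=\Delta_2=1.\tag{2}$$

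## 5 Main results

For $0\le\epsilon\le1$, with $\log(e/0)=\infty$, put

$$
\kappa=d\min\{d,\log(1+N/d)\},\qquad
\rho(\epsilon)=\epsilon+\frac1{\min\{\kappa,\ d\log(e/\epsilon)\}} .
$$

**Proposition 1 [Main result].** *Let $d,m\ge1$, $S\ge2$ and $0\le\epsilon\le1$.*

1. *There is a normalized family in which every encoder with $K(f)\le\epsilon$ has $V(f)\le C\rho(\epsilon)$. If $\epsilon=0$, all density ratios between its domains can be made arbitrarily close to $1$.*
2. *Every normalized family has an encoder with $K(f)\le\epsilon$ and $V(f)\ge c\rho(\epsilon)$.*

*Proof.* See Appendix B. ∎

For exact alignment, there are three regimes.

| Number of constraints | Worst-case retained variance |
|---|---|
| $N\le d$ | $\Theta(1/N)$ |
| $d\le N\le de^d$ | $\Theta\big(1/(d\log(1+N/d))\big)$ |
| $N\ge de^d$ | $\Theta(1/d^2)$ |

Domains and classes enter only through the product $N$. Jointly aligning two domains with $m$ classes is therefore as costly, in the worst case, as aligning the marginals of $m+1$ domains.

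Let $T^*(\gamma)$ be the supremum of $T(\gamma)$ over normalized families with the given $d$, $S$ and $m$.

**Corollary 1.** *Let $0<v\le1$. If $v\le c/\kappa$, then $T^*(1-v)=0$. If $v\ge C/\kappa$, then*

$$
c\min\{v,\ e^{-C/(dv)}\}\ \le\ T^*(1-v)\ \le\ C\min\{v,\ e^{-c/(dv)}\}.
$$

*Proof.* See Appendix B.3. ∎

The difficult case of Proposition 1(2) is exact alignment. The domains may overlap in any way, so the encoder cannot identify the domain and then apply a transport map. The next result handles this case without any normalization.

**Proposition 2 [Main result].** *For any domains with equal label probabilities,*

$$
\frac{c\,\Delta_1^2}{\kappa}\ \le\ \sup_{f:\,K(f)=0}V(f)\ \le\ \Delta_2^2 .
$$

*The lower bound is achieved by an encoder with finitely many outputs. Since $\kappa\le N$, this encoder retains at least $c\Delta_1^2/N$ in every dimension.*

*Proof.* See Appendix C. ∎

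The upper bound is the usual projection bound (compare [5, 12]). The lower bound is the new part. By (2) and Proposition 1(1), its factor $\kappa$ has the optimal order for every $d$, $S$ and $m$. Example A.2 shows that $\Delta_1$ cannot be replaced by $\Delta_2$.

**Remark 1 [Deterministic encoders].** If $\mu$ has no atoms, the encoders in both propositions can be taken deterministic. First quantize $\mathbb E[X\mid Z]$ to finitely many values. This does not increase $K$ and decreases $V$ arbitrarily little. By the Dvoretzky–Wald–Wolfowitz theorem [22], a kernel with finitely many outputs on an atomless space can be replaced by a deterministic map that preserves $\int f(z\mid x)g(x)\,d\mu$ for all $z$ and any finite list of integrable functions $g$. Taking the coordinates of $(\phi(x),x)$ preserves $K$ and $V$.

**Remark 2 [Loss on one domain].** The training objective in [1] pools the reconstruction loss over domains, while its definition of $T$ uses the unseen domain alone. Proposition 1 also holds under the second convention, with domain $1$ as the unseen domain. In the hard family, domain $1$ has input distribution $\mu$. For part 2, the proofs apply to any mixture $\mu$ with positive weights. Giving weight $1-\eta$ to domain $1$ yields loss at most $(1-c\rho(\epsilon))/(1-\eta)$ on that domain, and we take $\eta=c\rho(\epsilon)/2$.

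## 6 Practical implications

Closeness of the domains does not bound the cost of exact alignment. Shrinking all differences between domains by a common factor leaves the constraints (1) unchanged. Even nearly identical domains can therefore force an aligning encoder to discard most of the input variance.

In the worst case, a tolerance $\epsilon$ improves on exact alignment only as much as two simple encoders do, up to constants. One erases the input at random, and the other is a clipped Gaussian channel (Appendix B.2). Neither depends on the domains. Their guarantees thus extend to all unseen domains on the sphere that share the label probabilities and class means.

These are worst-case statements about distributions. The encoder in Proposition 2 depends on all $S$ distributions, as $T$ does. We do not claim that it is efficiently computable, and the constants in its proof are large.

## 7 Conclusions

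We determined the worst-case order of the trade-off between reconstruction loss and joint feature alignment. Even when label probabilities and class means already agree, exact alignment can leave only a fraction of order $1/\min\{d^2,d\log(1+N/d)\}$ of the variance. No stronger general lower bound on the loss is possible, because a shared encoder always retains a fraction of this order. We have not determined the optimal constants.

## Appendix A. Three examples

**Example A.1 [An exact curve for two domains].** Let $2\le m\le d$ and $0<t\le1$. In the seen domain, $Y$ is uniform and $X=\pm e_Y$ with an independent fair sign. The unseen domain is the same, except that the label is redrawn uniformly with probability $t$. This family is normalized, and

$$T(\gamma)=t\,(1-1/m-\gamma)_+ .$$

To prove this, let $J$ be the index of the nonzero coordinate of $X$. Let $\pi$ be its conditional distribution given $Z$, and let $\pi_0$ be the uniform distribution. Then $K(f)=t\,\mathbb E\,\mathrm{TV}(\pi,\pi_0)$, and

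$$
\|\mathbb E[X\mid Z]\|^2\le\sum_j\pi_j^2\le\max_j\pi_j\le\frac1m+\mathrm{TV}(\pi,\pi_0).
$$

Thus $V(f)\le1/m+K(f)/t$, which is the lower bound on $T$.

For equality, note that the identity encoder has $V=1$ and $K=t(1-1/m)$. A second encoder outputs $Z\in\{\pm1\}^m$, where $Z_J=X_J$ and the other coordinates are independent fair signs. It has $K=0$ and $\mathbb E[X\mid Z]=(Z/m,0)$, so $V=1/m$. Choosing between the two encoders at random, and including the choice in the output, gives the whole segment. In particular, convexity of $T$ cannot be strengthened to strict convexity.

**Example A.2 [The $L^1$ residual is needed].** Let $d=m=1$, $S=2$ and $0<p<1/2$. In domain $1$, $X=0$. In domain $2$, $X$ takes each of the values $\pm1$ with probability $p$ and is otherwise $0$. The coordinates of $\phi$ span the even functions on $\{-1,0,1\}$, so $\Delta_1=p$ and $\Delta_2^2=p$. By (1), exact alignment forces $\Pr(X\ne0\mid Z)=p$. Hence $V(f)\le p^2$, and $V(f)/\Delta_2^2\to0$ as $p\to0$.

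**Example A.3 [An encoder that knows the domain].** Take any normalized family with $m=1$. In each domain, draw two independent inputs $X',X''$ and an independent $G\sim\mathcal N(0,I_d)$. Let $X$ be the input with the larger inner product with $G$. By symmetry, $X$ has the distribution of that domain. By Jensen's inequality,

$$
\mathbb E\langle X,G\rangle=\frac{\mathbb E\|X'-X''\|}{\sqrt{2\pi}}\ge\frac1{\sqrt{2\pi}} .
$$

An encoder that knows the domain can sample $G$ given $X$, and this aligns all domains exactly. The decoder $G/(d\sqrt{2\pi})$ then has loss at most $1-1/(2\pi d)$, for any $S$.

## Appendix B. Proof of Proposition 1

### B.1 The hard family

**Construction.** Let $k,b\ge1$ be integers with $kb\le d$. Choose a list $\mathcal A$ of $M\le10^k$ unit vectors in $\mathbb R^k$, with repetitions allowed, such that

$$
\operatorname{avg}_a a=0,\qquad \operatorname{avg}_a aa^\top=I/k,\qquad
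\min_a\langle a,v\rangle\le-\|v\|/2\ \text{ for all }v. \tag{3}
$$

To obtain it, take a $1/2$-net of the sphere with at most $5^k$ points, extend each point to an orthonormal basis, and list every basis vector with both signs. For $k=1$ we use $\mathcal A=(1,-1)$.

Take $b$ disjoint blocks of $k$ coordinates, and let $x_{j,a}$ be the copy of $a$ in block $j$. Let $\mu$ be uniform on this list of $bM$ points. Define

$$
P_{j,a}=\frac1{k+1}\Big[\delta_{x_{j,a}}+\frac kM\sum_{a'\in\mathcal A}\big(1-\langle a,a'\rangle\big)\delta_{x_{j,a'}}\Big].
$$

By (3), each $P_{j,a}$ is a probability distribution with mean zero. Their average over $a$ is uniform on the list in block $j$.

Suppose that $bM\le N$. Make the label uniform in every domain. In domain $1$, let $X\sim\mu$ independently of $Y$. This leaves $N$ class-conditional distributions to specify, one for each $(i,y)$ with $i\ge2$. Use each $P_{j,a}$ exactly $\lfloor N/(bM)\rfloor$ times, and use $\mu$ for the rest. The resulting family is normalized, and its average input distribution is $\mu$.

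Write $fP$ for the distribution of $Z$ when $X\sim P$. At least half of the $N$ positions are filled by the $P_{j,a}$. Averaging the distances from domain $1$ to the other domains therefore gives

$$
\bar\epsilon:=\operatorname{avg}_{j,a}\mathrm{TV}(fP_{j,a},f\mu)\le2K(f). \tag{4}
$$

**Bounding the retained variance.** Let $r(x)\ge0$ be the density of $f(\cdot\mid x)$ with respect to $f\mu$, evaluated at $Z$. Define the random quantities

$$
w_j=\operatorname{avg}_a r(x_{j,a}),\qquad v_j=\operatorname{avg}_a r(x_{j,a})\,a,
$$

$$
g_{j,a}=\int r\,dP_{j,a}-1,\qquad \eta_j=\operatorname{avg}_a|g_{j,a}| .
$$

The blocks of $\mathbb E[X\mid Z]$ are $v_j/b$. Thus

$$
V(f)=\frac1b\,\mathbb E\operatorname{avg}_j\|v_j\|^2,\qquad \mathbb E\operatorname{avg}_j\eta_j=2\bar\epsilon. \tag{5}
$$

Since $\operatorname{avg}_jw_j=1$ and $\operatorname{avg}_ag_{j,a}=w_j-1$, we have

$$\|v_j\|\le w_j\le b,\qquad |w_j-1|\le\eta_j,\qquad |g_{j,a}|\le M\eta_j .$$

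The definition of $P_{j,a}$ gives

$$(k+1)(1+g_{j,a})=r(x_{j,a})+kw_j-k\langle a,v_j\rangle .$$

Choose $a$ with $\langle a,v_j\rangle\le-\|v_j\|/2$ and use $r\ge0$. Then

$$
\frac k2\|v_j\|\le(k+1)(1+M\eta_j)-k(1-\eta_j)\le1+3kM\eta_j,
$$

so $\|v_j\|\le2/k+6M\eta_j$. At least one of the following cases applies.

- If $\|v_j\|\le4/k$, then $\|v_j\|^2\le16/k^2$.
- If $\|v_j\|>4/k$ and $w_j\le2$, then $\|v_j\|\le12M\eta_j$, so $\|v_j\|^2\le24M\eta_j$.
- If $w_j>2$, then $w_j\le2\eta_j$, so $\|v_j\|^2\le2b\eta_j$.

Adding these bounds and using (4) and (5), we obtain

$$
V(f)\le\frac{16}{bk^2}+\Big(\frac{96M}{b}+8\Big)K(f). \tag{6}
$$

**Choice of parameters.** Let $L=\min\{d,\log(1+N/d),\log(e/\epsilon)\}$, so that $\rho(\epsilon)=\epsilon+1/(dL)$.

If $L\ge4$, take $k=\lfloor L/4\rfloor$ and $b=\lfloor d/k\rfloor$. Then $N/d\ge e^{4k}-1\ge10^k$, so $bM\le N$. Also,

$$k^2M\epsilon\le40^ke^{1-4k}\le e,\qquad bk^2\ge dk/2\ge dL/16.$$

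Hence (6) gives $V(f)\le C/(dL)+8\epsilon$ whenever $K(f)\le\epsilon$.

If $L<4$ and $N\ge2$, take $k=1$, $M=2$ and $b=\min\{d,\lfloor N/2\rfloor\}$. Then (6) gives $V(f)\le208/b+8\epsilon$. This suffices because $dL\le\min\{4d,N\}\le4b$.

If $N=1$, then $\rho(\epsilon)\ge1$, and a normalized family of identical domains suffices.

Finally, replace each $p^{(i)}$ by $(1-t)p^{(1)}+tp^{(i)}$ with $0<t\le1$. This preserves normalization and $\mu$, and it multiplies $K$ by $t$. The exactly aligning encoders are therefore unchanged. The support is finite and $p^{(1)}$ charges all of it, so all density ratios tend to $1$ as $t\to0$. This proves part 1.

### B.2 Matching encoders

We have

$$
\rho(\epsilon)\le\epsilon+\frac1\kappa+\frac1{d\log(e/\epsilon)}. \tag{7}
$$

It suffices to achieve each term up to a constant and then take the best of the three encoders.

For the first term, output $X$ with probability $\epsilon$ and an erasure symbol otherwise. Then $K\le\epsilon$ and $V=\epsilon$. For the second term, use (2) and Proposition 2.

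For the third term, let $\epsilon>0$. Put $\tau=\sqrt{2\log(e/\epsilon)}$ and $\psi(u)=\max\{-1,\min\{1,u/\tau\}\}$. Given $X=x$, let $Z$ have density $1+\psi(\langle z,x\rangle)$ with respect to $\mathcal N(0,I_d)$. This is a probability density because $\psi$ is odd and $|\psi|\le1$. The channel resembles those used for locally private mean estimation [23].

Fix two domains and put $\lambda_y=p^{(i)}(\cdot,y)-p^{(j)}(\cdot,y)$. Each $\lambda_y$ annihilates affine functions, and $\sum_y|\lambda_y|(\mathbb R^d)\le2$. Let $G\sim\mathcal N(0,I_d)$ and $g\sim\mathcal N(0,1)$. The distance between the two joint distributions of $(Y,Z)$ is

$$
\frac12\sum_y\mathbb E\Big|\int\Big(\psi(\langle G,x\rangle)-\frac{\langle G,x\rangle}\tau\Big)d\lambda_y(x)\Big|
\le\frac{\mathbb E(|g|-\tau)_+}{\tau}\le e^{-\tau^2/2}\le\epsilon .
$$

Next, let $F(z)=\int x\,\psi(\langle z,x\rangle)\,d\mu(x)$ and $\Sigma=\mathbb E[XX^\top]$. The density $q$ of $Z$ with respect to the Gaussian is at most $2$, and $\mathbb E[X\mid Z=z]=F(z)/q(z)$. Bessel's inequality and Gaussian integration by parts give

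$$
V(f)\ge\frac12\mathbb E\|F(G)\|^2\ge\frac12\big\|\mathbb E[F(G)G^\top]\big\|_{\mathrm F}^2
=\frac{\Pr(|g|\le\tau)^2}{2\tau^2}\|\Sigma\|_{\mathrm F}^2\ge\frac1{8\tau^2d}.
$$

The last step uses $\operatorname{tr}\Sigma=1$ and $\Pr(|g|\le\tau)\ge1/2$. This proves part 2. ∎

### B.3 Proof of Corollary 1

Let $c_1\le1\le C_1$ be the constants of Proposition 1. Part 2 with $\epsilon=0$ gives $T^*(1-v)=0$ for $v\le c_1/\kappa$.

The erasure encoder gives $T^*(1-v)\le v$. Part 2 with $\epsilon=e^{1-c_1/(dv)}$ gives $T^*(1-v)\le\epsilon$ if $\epsilon\le1$, and this bound is trivial otherwise.

Finally, suppose that $v\ge4C_1/\kappa$, and take $\epsilon=\min\{v/(4C_1),e^{-4C_1/(dv)}\}$. By (7), $C_1\rho(\epsilon)\le3v/4<v$. The family in part 1 therefore has $T(1-v)\ge\epsilon$. ∎

## Appendix C. Proof of Proposition 2

If $K(f)=0$, then (1) shows that $\mathbb E[X\mid Z]$ and $\mathbb E[X-A\phi\mid Z]$ differ by a constant, for every $A$. Hence $V(f)\le\Delta_2^2$.

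For the lower bound, we first pass to a finite linear program. We then find a feasible posterior on $O(N)$ points that keeps a constant fraction of the residual. On so few points, the posterior admits a large perturbation that keeps it nonnegative.

We use three published results.

- **Lewis [13].** If nonzero vectors $a_1,\dots,a_n$ span a Euclidean space, then after an invertible linear map they satisfy $\sum_ja_ja_j^\top/\|a_j\|=I$.
- **Marcus–Spielman–Srivastava [14, Corollary 1.5].** If $\sum_jv_jv_j^\top=I$ and $\|v_j\|^2\le\delta$, then for every integer $r\ge1$ the indices can be split into $r$ parts, each with $\|\sum v_jv_j^\top\|_{\mathrm{op}}\le(r^{-1/2}+\delta^{1/2})^2$. Adding short vectors extends this to $\sum_jv_jv_j^\top\preceq I$.
- **Šidák [24].** Centered jointly Gaussian variables satisfy $\Pr(\max_j|g_j|\le\tau)\ge\prod_j\Pr(|g_j|\le\tau)$.

### C.1 A finite linear program

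Translate the inputs so that $\mathbb EX=0$, and assume $\Delta_1>0$. The Hahn–Banach theorem in $L^1(\mu;\mathbb R^d)$ gives a function $s$ with

$$\|s\|\le1,\qquad \mathbb E[s\phi^\top]=0,\qquad \mathbb E\langle s,X\rangle=\Delta_1.$$

We may take $s$ to have finitely many values, if we weaken the last condition to $\mathbb E\langle s,X\rangle\ge\Delta_1/2$. Indeed, the map $\Lambda:s\mapsto\mathbb E[s\phi^\top]$ on simple functions has finite-dimensional range, and so has a bounded linear right inverse $\Lambda^+$ on that range. If simple functions $s_n$ tend to $s$ uniformly, then $\Lambda s_n\to0$. The simple functions $s_n-\Lambda^+\Lambda s_n$ lie in the kernel of $\Lambda$ and also tend to $s$ uniformly. Rescaling one of them proves the claim.

Index the level sets of $s$ that have positive measure by $j\in\Omega$. Let $\mu_j$ be the mass of cell $j$ and $s_j$ the value of $s$ on it. Let $x_j$ and $\phi_j$ be the conditional means of $X$ and $\phi$ on it. Then

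$$
\|s_j\|\le1,\qquad\sum_j\mu_js_j\phi_j^\top=0,\qquad\sum_j\mu_j\langle s_j,x_j\rangle\ge\Delta_1/2. \tag{8}
$$

As in [11], consider the polytope of probability vectors

$$
\mathcal P=\Big\{\nu\in\mathbb R_+^\Omega:\ \sum_j\nu_j\phi_j=(1,0,\dots,0)\Big\},
$$

and write $\bar x(\nu)=\sum_j\nu_jx_j$. The vector $\mu=(\mu_j)$ lies in $\mathcal P$.

Any decomposition $\mu=\sum_z\pi_z\nu^z$ into vertices, with $\pi_z\ge0$, defines an encoder: on cell $j$, output $z$ with probability $\pi_z\nu^z_j/\mu_j$. Given $Z=z$, the cell has distribution $\nu^z$. This encoder therefore has $K=0$ by (1), and $V=\sum_z\pi_z\|\bar x(\nu^z)\|^2$.

Let $\delta^2$ be the maximum of this value over $\pi$, with $\delta\ge0$. Linear programming duality gives $u\in\mathbb R^\Omega$ such that

$$
\langle u,\mu\rangle=\delta^2,\qquad \|\bar x(\nu)\|^2\le\langle u,\nu\rangle\quad\text{for all }\nu\in\mathcal P. \tag{9}
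$$

Duality gives the inequality at the vertices, and convexity extends it to $\mathcal P$. It remains to prove $\Delta_1^2\le C\kappa\delta^2$.

### C.2 Sparsification with exact constraints

**Lemma 1.** *Let $a_1,\dots,a_n\in\mathbb R^D$ be nonzero, with $n\ge50D$. There are a set $U$ of at least $n/8$ indices and coefficients $c_{jl}$, for $j\notin U$ and $l\in U$, such that*

$$
a_l=\sum_{j\notin U}c_{jl}a_j\quad(l\in U),\qquad \sum_{l\in U}c_{jl}^2\le\frac{4D}n\quad(j\notin U).
$$

*Proof.* The conclusion is invariant under invertible linear maps, so we work in the span of the vectors, in Lewis's position. Taking traces gives $\sum_j\|a_j\|\le D$. Thus at least $n/2$ indices satisfy $\|a_j\|\le2D/n\le1/25$.

Apply the partition theorem with $r=4$ to the corresponding vectors $a_j/\sqrt{\|a_j\|}$, and let $U$ be the largest part. Then $|U|\ge n/8$. Since $(1/2+1/5)^2<1/2$, we have $\sum_{l\in U}a_la_l^\top/\|a_l\|\preceq I/2$. Therefore

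$$
\Gamma:=\sum_{j\notin U}\frac{a_ja_j^\top}{\|a_j\|}\succeq\frac I2,\qquad \sum_{l\in U}a_la_l^\top\preceq\frac DnI .
$$

Set $c_{jl}=a_j^\top\Gamma^{-1}a_l/\|a_j\|$. Then $\sum_{j\notin U}c_{jl}a_j=a_l$, and

$$\sum_{l\in U}c_{jl}^2\le\frac Dn\,\frac{\|\Gamma^{-1}a_j\|^2}{\|a_j\|^2}\le\frac{4D}n.\qquad∎$$

**Lemma 2.** *Let $n\ge64$ and $U\subseteq\{1,\dots,n\}$ with $|U|\ge n/8$. For each $j\notin U$, let $A_j$ be a matrix with columns indexed by $U$ and $\|A_j\|_{\mathrm F}\le1/70$. Let $\ell$ be a linear functional on $\mathbb R^U$. Then there is $\xi\in[-1,1]^U$ with $\ell(\xi)=0$, with $\|A_j\xi\|<1$ for all $j\notin U$, and with at least $n/32$ coordinates equal to $-1$.*

*Proof.* Among vectors $\xi\in[-1,1]^U$ with $\ell(\xi)=0$ and all $\|A_j\xi\|<1$, maximize

$$J(\xi)=\|\xi\|^2+\sum_{j\notin U}\log\big(1-\|A_j\xi\|^2\big).$$

The maximum is attained, because $0$ is feasible and $J\to-\infty$ when some $\|A_j\xi\|\to1$. At a maximizer, put $q_j=(1-\|A_j\xi\|^2)^{-1}$.

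The derivative of $t\mapsto J(t\xi)$ at $t=1$ is nonnegative. Hence

$$\sum_{j\notin U}(q_j-1)=\sum_{j\notin U}q_j\|A_j\xi\|^2\le\|\xi\|^2\le|U|.$$

So $\sum_jq_j\le n$, and at most $n/32$ indices have $q_j>32$.

Suppose that fewer than $n/16$ coordinates of $\xi$ equal $\pm1$. Let $E$ be the space of vectors $\zeta$ that vanish on these coordinates, satisfy $\ell(\zeta)=0$, and satisfy $\langle A_j\xi,A_j\zeta\rangle=0$ whenever $q_j>32$. Then

$$\dim E\ge n/16-n/32-1\ge n/64.$$

For $\zeta\in E$, the point $\xi+t\zeta$ is feasible for small $|t|$. The second-order condition at the maximum gives

$$
\|\zeta\|^2\le\sum_jq_j\|A_j\zeta\|^2+2\sum_jq_j^2\langle A_j\xi,A_j\zeta\rangle^2\le65\sum_jq_j\|A_j\zeta\|^2 .
$$

Summing over an orthonormal basis of $E$ yields $n/64\le65n/4900$, which is false.

Thus at least $n/16$ coordinates equal $\pm1$. Replace $\xi$ by $-\xi$ if necessary. ∎

**Lemma 3.** *Let $C_0=10^{10}$. Consider finitely many weights $\mu_j\ge0$, nonzero vectors $\psi_j\in\mathbb R^D$, and vectors $x_j,s_j\in\mathbb R^d$ with $\|s_j\|\le1$. There are weights $\nu_j\ge0$, at most $C_0D$ of them nonzero, and vectors $\tilde s_j$ with $\|\tilde s_j\|\le2$, such that*

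$$
\begin{aligned}
\sum_j\nu_j\psi_j&=\sum_j\mu_j\psi_j,\\
\sum_j\nu_j\tilde s_j\psi_j^\top&=\sum_j\mu_js_j\psi_j^\top,\\
\sum_j\nu_j\langle\tilde s_j,x_j\rangle&=\sum_j\mu_j\langle s_j,x_j\rangle .
\end{aligned}
$$

The support size does not depend on $d$, although there are $D(d+1)+1$ equations.

*Proof.* Starting from $\nu=\mu$, we repeatedly shrink the support while preserving the three sums. Suppose that the current pair $(\nu,s)$ has $n>C_0D$ positive weights and satisfies $\|s_j\|\le B$, where initially $B=1$. Discard the zero weights.

Apply Lemma 1 to $a_j=\nu_j\psi_j$. For $\xi\in\mathbb R^U$ and $j\notin U$, put

$$
\alpha_j=\sum_{l\in U}c_{jl}\xi_l,\qquad \beta_j=\sum_{l\in U}c_{jl}\xi_ls_l .
$$

Let $\eta=200\sqrt{D/n}\le1/3$, and define

$$
A_j\xi=\frac1\eta\Big(\alpha_j,\frac{\beta_j}B\Big),\qquad
\ell(\xi)=\sum_{l\in U}\xi_l\nu_l\langle s_l,x_l\rangle-\sum_{j\notin U}\nu_j\langle\beta_j,x_j\rangle .
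$$

Both are linear in $\xi$, and $\|A_j\|_{\mathrm F}^2\le8D/(n\eta^2)=1/5000$. Take $\xi$ from Lemma 2, so that $|\alpha_j|\le\eta$ and $\|\beta_j\|\le B\eta$. Update

$$
\begin{aligned}
\nu_l'&=\nu_l(1+\xi_l),& s_l'&=s_l&&(l\in U),\\
\nu_j'&=\nu_j(1-\alpha_j),& s_j'&=\frac{s_j-\beta_j}{1-\alpha_j}&&(j\notin U).
\end{aligned}
$$

The new weights are nonnegative. The three sums change by

$$
\sum_{l\in U}\xi_la_l-\sum_{j\notin U}\alpha_ja_j,\qquad
\sum_{l\in U}\xi_ls_la_l^\top-\sum_{j\notin U}\beta_ja_j^\top,\qquad \ell(\xi),
$$

respectively. The first two changes vanish by Lemma 1, and the third vanishes by Lemma 2. The support now has size at most $31n/32$. The bound $B$ grows by a factor of at most $(1+\eta)/(1-\eta)\le e^{3\eta}$.

Repeat until the support has size at most $C_0D$. Read backwards from the last step, the values of $\eta$ are dominated by a geometric sequence with ratio $\sqrt{31/32}\le63/64$. Their sum is at most $64\cdot200/\sqrt{C_0}=0.128$. The final bound on the vectors is therefore at most $e^{0.384}<2$. ∎

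### C.3 Perturbing a sparse posterior

We include the short proof of the following known estimate [20, 21].

**Lemma 4.** *Let $t_j$ be at most $n$ vectors of norm at most $1$, and let $E$ be a subspace of dimension $k$, where $1\le k\le n$. There is $w\in E$ with $|\langle t_j,w\rangle|\le1$ for all $j$ and*

$$\|w\|^2\ge\frac{k}{50\log(2n/k)}.$$

*Proof.* Let $G$ be a standard Gaussian vector in $E$, and let $\tau=\sqrt{2\log(2n/k)}$. Each event $|\langle t_j,G\rangle|>\tau$ has probability at most $e^{-\tau^2/2}=k/(2n)$. By Šidák's inequality, the probability that none occurs is at least $(1-k/(2n))^n\ge e^{-k}$. On the other hand,

$$
\Pr(\|G\|^2\le k/25)\le e^{12k/25}\,\mathbb Ee^{-12\|G\|^2}=(e^{12/25}/5)^k<e^{-k}.
$$

Hence some realization of $w=G/\tau$ has both properties. ∎

We now finish the proof of Proposition 2. Apply Lemma 3 to the data in (8), with $\psi_j=(\phi_j,u_j)$ and $D=N+2$. We obtain $\nu\in\mathcal P$ with $\langle u,\nu\rangle=\delta^2$, supported on at most $n=C_0(N+2)$ cells. Put

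$$t_j=\tilde s_j/2,\qquad H=\sum_j\nu_jx_jt_j^\top .$$

Then $\|t_j\|\le1$, $\sum_j\nu_jt_j\phi_j^\top=0$ and $\operatorname{tr}H\ge\Delta_1/4$.

Call $w\in\mathbb R^d$ *admissible* if $|\langle t_j,w\rangle|\le1$ on the support of $\nu$. For such $w$, both vectors $\nu_j^\pm=\nu_j(1\pm\langle t_j,w\rangle)$ belong to $\mathcal P$, and $\bar x(\nu^\pm)=\bar x(\nu)\pm Hw$. Averaging (9) over the two signs gives

$$
\|Hw\|^2\le\langle u,\nu\rangle=\delta^2. \tag{10}
$$

Let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of $H$. Every unit vector is admissible, so $\sigma_1\le\delta$ and

$$\Delta_1/4\le\operatorname{tr}H\le d\,\delta. \tag{11}$$

The rank of $H$ is at most $r=\min\{n,d\}$. For each $k\le r$, apply Lemma 4 to the span of the first $k$ right singular vectors. On this space $\|Hw\|\ge\sigma_k\|w\|$, so (10) gives $\sigma_k^2\le50\delta^2\log(2n/k)/k$. Therefore

$$
\frac{\Delta_1}4\le\sum_{k\le r}\sigma_k
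\le\sqrt{50}\,\delta\sum_{k\le r}\frac{\sqrt{\log(2n/r)}+\sqrt{\log(r/k)}}{\sqrt k}
\le C\delta\sqrt{r\log(2n/r)}. \tag{12}
$$

The last step compares the sums with integrals over $(0,r)$ and uses $\log(2n/r)\ge\log2$.

If $n\le d$, then $r\log(2n/r)=n\log2\le d\log(1+n/d)$. If $n>d$, then $r\log(2n/r)\le2d\log(1+n/d)$. Since $n\le3C_0N$, concavity gives $\log(1+n/d)\le3C_0\log(1+N/d)$. Combining these estimates with (11) and (12), we conclude that

$$
\Delta_1^2\le C\delta^2\min\{d^2,\ d\log(1+N/d)\}=C\kappa\delta^2 .
$$

The encoder of Section C.1 has finitely many outputs, $K(f)=0$ and $V(f)=\delta^2\ge c\Delta_1^2/\kappa$. ∎
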